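# The VC dimension of threshold networks attains the counting bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension of a neural network is the largest number of inputs on which it can realize every labeling. For threshold networks, a counting argument going back to Cover gives an upper bound. Constructions from the 1990s match its order for some architectures, but the leading constant has remained undetermined, even for one hidden layer.

We show that the counting bound is asymptotically exact. A network with $d$ inputs and one hidden layer of $K$ threshold units has VC dimension $(1+o(1))\,dK\log_2K$ as $d$ and $K$ grow at arbitrary relative rates. The same holds for ReLU units and for unweighted majority votes of halfspaces, whereas unions of halfspaces reach half of this value. Boolean inputs suffice for threshold units when $\log K=o(d)$. Finally, we treat deep threshold networks. In particular, a network of constant width $n$ and depth $2^{o(n)}$, with $W$ parameters and $N$ hidden units, has VC dimension $(1+o(1))\,W\log_2N$.

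## 1 Introduction

How many labels can one weight of a neural network store? If every labeling has to be realized, a perceptron stores one label per parameter. A network of perceptrons can store more, because information also lies in the choice of which unit handles which input. Counting the possible outputs unit by unit limits this gain to about $\log_2N$ labels per parameter, where $N$ is the number of units (Cover, 1968; Baum and Haussler, 1989; Mitchison and Durbin, 1989). This count underlies the standard sample complexity bounds for threshold networks.

There is good reason to doubt that the count is exact. It treats all internal representations as distinguishable, although the output unit sees only a weighted sum. Moreover, a hyperplane that is placed to fit a few inputs changes this sum on a whole halfspace. Constructions since Baum (1988) remove this side effect with a second, nearly parallel hyperplane, so half of the weights store nothing. In a deep network, further units are needed to carry the input to later layers.

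We show that neither loss is necessary. Two units can cancel each other while both store independent information, provided that each has different partners on different inputs. Likewise, a layer can store labels for some inputs while it carries others.

### 1.1 Contribution

- In Theorem 2.2, we determine the VC dimension of one-hidden-layer threshold networks, ReLU networks and majority votes up to a factor $1+o(1)$. No relation between width and input dimension is required.
- In the same theorem, we show that the constant for unions of halfspaces, or equivalently for polyhedra, is $1/2$.
- In Theorem 2.3, we attain the counting bound with one hidden layer and Boolean inputs. This gives a negative answer to the question of Maass (1994b) whether such networks have VC dimension $O(W)$.
- In Theorem 2.4, we attain the counting bound for deep threshold networks. This covers moderately deep networks with very different layer widths, and networks of constant width and subexponential depth.

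Complete proofs are in the appendix.

### 1.2 Related work

**VC dimension of neural networks.** Baum and Haussler (1989) proved an upper bound of $2W\log_2(eN)$. Maass (1994a) obtained the order $W\log W$ with two hidden layers and Boolean inputs, using circuit constructions of Nechiporuk and Lupanov. For one hidden layer, the best lower bound we know of is due to Sakurai (1993). It needs real inputs and $d$ large compared with $\log K$, and it stays a factor of two below the counting bound. A constant gap also remains in the bounds of Sakurai (1995) for two hidden layers. For one hidden layer with Boolean inputs, we know only of lower bounds of order $W$; see Anthony and Bartlett (1999, Chapter 6). Bounds for ReLU networks, without sharp constants, are given by Bartlett et al. (1998, 2019).

**Storage capacity.** Mitchison and Durbin (1989) applied the counting bound to committee machines, that is, majority votes of halfspaces. They noted that capacity can vary between input sets in general position. For random inputs, replica calculations predict order $\sqrt{\log K}$ labels per weight (Monasson and Zecchina, 1995; Xiong et al., 1997), and Stojnic (2023) improves the counting bound for treelike machines. Our results show that no asymptotic improvement can hold for all inputs in general position. Baldi and Vershynin (2019) count the Boolean functions computed by a deep architecture, up to a constant factor in the exponent. Our use of control units resembles their multiplexing technique.

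**Unions of halfspaces.** Blumer et al. (1989) proved the bound $O(dK\log K)$ for $K$-fold unions. Its order is optimal for abstract classes (Eisenstat and Angluin, 2007) and for halfspaces in dimension $d\ge4$ (Csikós et al., 2019). The latter result builds on Pach and Tardos (2013). Our addresses, which trade digits of one word for digits of another, follow the pattern of their rectangle construction and of butterfly routing. The new ingredients are a routing step that loses almost no information and the cancellation between independently routed units.

## 2 Theoretical results

### 2.1 Notation and architectures

We write $\log=\log_2$ and $[n]=\{1,\dots,n\}$, and we denote the standard basis vectors by $e_j$. A class *shatters* a finite set if it induces all binary labelings of it. Its VC dimension, $\operatorname{VC}$, is the largest size of a shattered set.

A *threshold unit* outputs $\mathbf 1\{h\ge0\}$, where the preactivation $h$ is an affine function of its inputs. The architecture $(n_0,\dots,n_L)$ has $n_0$ inputs, $L$ hidden layers of $n_1,\dots,n_L$ threshold units, and one output threshold unit. Consecutive layers are fully connected, and there are no other connections. A unit $u$ has $p_u$ parameters, including its bias. We set
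$$W=\sum_up_u,\qquad N=\sum_{l=1}^Ln_l,\qquad n_{\min}=\min_{0\le l\le L}n_l .$$

**Definition 2.1 (Classes with one hidden layer).** Let $h_1,\dots,h_K$ range over affine functions on $\mathbb R^d$, and let $a_0,\dots,a_K$ range over $\mathbb R$. The following classes consist of the indicators of the stated conditions.

| Class | Condition |
|---|---|
| Threshold networks $\mathcal T_{d,K}$ | $a_0+\sum_ka_k\mathbf 1\{h_k\ge0\}\ge0$ |
| ReLU networks $\mathcal R_{d,K}$ | $a_0+\sum_ka_k\max(h_k,0)\ge0$ |
| Majority votes $\mathcal M_{d,K}$ | $\sum_k\mathbf 1\{h_k\ge0\}\ge K/2$ |
| Unions $\mathcal U_{d,K}$ | $\max_kh_k\ge0$ |

The last two classes are contained in the first. By complementation, intersections of $K$ halfspaces have the same VC dimension as unions.

### 2.2 The counting bound

**Theorem 2.1 (Cover, 1968; Baum and Haussler, 1989).** *On $P\ge p$ points, the functions $\mathbf 1\{h\ge0\}$, with $h$ in a linear space of dimension at most $p$, induce at most $(eP/p)^p$ labelings. Consequently, a threshold architecture induces at most $\prod_u(eP/p_u)^{p_u}$ labelings on $P\ge W$ points.*

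We call
$$\Psi=\sum_up_u\log\frac W{p_u}$$
the *counting bound*. The ratio $\Psi/W$ is the entropy of the unit that owns a uniformly random parameter. Since $p_u\le2W/n_{\min}$, it is at least $\log(n_{\min}/2)$.

If $P\ge W$ points are shattered, Theorem 2.1 gives $P/W-\log(eP/W)\le\Psi/W$. Therefore
$$\operatorname{VC}\le(1+o(1))\,\Psi\qquad\text{as }n_{\min}\to\infty.\tag{1}$$
For the architecture $(d,K)$, we have $\Psi=(1+o(1))\,dK\log K$.

### 2.3 Networks with one hidden layer

**Theorem 2.2 (Real inputs; see Appendices B and D).** *As $\min(d,K)\to\infty$, each of $\mathcal T_{d,K}$, $\mathcal R_{d,K}$ and $\mathcal M_{d,K}$ has VC dimension*
$$(1+o(1))\,dK\log K,$$
*while $\operatorname{VC}(\mathcal U_{d,K})=(\tfrac12+o(1))\,dK\log K$.*

**Theorem 2.3 (Boolean inputs; see Proposition B.2).** *If $K\to\infty$ and $\log K=o(d)$, the restrictions of $\mathcal T_{d,K}$ and $\mathcal M_{d,K}$ to $\{0,1\}^d$ have VC dimension $(1+o(1))\,dK\log K$.*

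We outline the construction. Almost all input coordinates serve as *columns*, and each data point uses one column. The units form two families of about $K/2$ members each. The weights of a family in one column describe a permutation of that family. A permutation holds about $(K/2)\log K$ bits, and we arrange for almost all of them to be readable as labels.

A data point queries one *address*. The unit at this address returns a stored bit. Every other unit returns a value that depends on its address, but not on its identity. Each family occupies every address exactly once, so giving the families opposite orientations cancels all unwanted outputs. The two permutations can therefore be chosen independently.

**Remark 2.1.** No preactivation vanishes in our constructions, so the shattered sets can be perturbed into general position. The lower bound also extends to activations that approach a step or a ReLU under rescaling, such as tanh and softplus.

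### 2.4 Deep networks

**Theorem 2.4 (see Appendix C).** *Consider threshold architectures with $n_{\min}\to\infty$ and $\log N=o(n_{\min})$. Assume that either*

*(a) $\log L=o(\log n_{\min})$, or*

*(b) all hidden layers have the same width $n$.*

*Then $\operatorname{VC}=(1+o(1))\,\Psi$, both for real and for Boolean inputs. In case (a), this reads*
$$\operatorname{VC}=(1+o(1))\sum_{l=1}^Ln_{l-1}n_l\log n_l .$$
*In case (b) with $n_0=n$, it reads $\operatorname{VC}=(1+o(1))\,W\log N$.*

In case (b), the number of labels per parameter keeps growing with the depth. For some inputs, the odd layers act together as one wide hidden layer, and the even layers regenerate the input for them. For other inputs, the roles are exchanged.

## 3 Conclusion

The classical count of internal representations gives the VC dimension of wide threshold networks to leading order. With one hidden layer, neither real output weights nor real inputs are needed to attain it. Replacing the majority by a union costs a factor of two.

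Several cases remain open. We do not determine the coefficient of $K\log K$ for a fixed input dimension. Theorem 2.4 does not cover networks that are both very deep and of unequal widths, and our ReLU result concerns one hidden layer. Finally, the shattered sets are specially constructed, so the lower bounds make no claim about random inputs or about training.

## Appendix A: Storing labels in permutations

Throughout the appendix, $\varepsilon\in(0,1/2)$ is fixed. Each lower bound follows by letting the network grow first and then letting $\varepsilon\to0$.

The first lemma uses the standard random construction of concentrators (Pinsker, 1973).

**Lemma A.1.** *There are integers $Q\ge1/\varepsilon$, $m\in[(1-\varepsilon)Q,Q]$ and $b\in[(1-\varepsilon)\log Q,\log Q]$, and maps $\varphi_1,\dots,\varphi_m:[Q]\to\{\pm1\}^b$, with the following property. For all $\xi_1,\dots,\xi_m\in\{\pm1\}^b$, there are distinct $y_1,\dots,y_m\in[Q]$ with $\varphi_z(y_z)=\xi_z$ for every $z$.*

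*Proof.* Take $Q$ large, $m=\lceil(1-\varepsilon)Q\rceil$ and $b=\lfloor\log(\varepsilon Q/(4\ln Q))\rfloor$. Choose all values $\varphi_z(y)$ independently and uniformly.

Suppose the property fails. By Hall's theorem, there are a set $Z\subseteq[m]$ of size $t\ge1$, patterns $(\xi_z)_{z\in Z}$ and a set $Y\subseteq[Q]$ of size $t-1$ such that $\varphi_z(y)\ne\xi_z$ for all $z\in Z$ and $y\notin Y$. For given $t$, there are at most $Q^{3t}$ such choices. Since $Q-t+1\ge\varepsilon Q$, each has probability at most
$$(1-2^{-b})^{t\varepsilon Q}\le Q^{-4t}.$$
The failure probability is thus at most $\sum_{t\ge1}Q^{-t}<1$. ∎

Fix these maps, and write $\varphi_{z,c}$ for the $c$-th component of $\varphi_z$. Given an integer $n\ge Q^2$, define $T$ by $Q^{T+1}\le n<Q^{T+2}$. Choose $\Omega_0\subseteq[Q]^2$ of size $\lfloor n/Q^T\rfloor$ and let
$$\Omega=[Q]^T\times\Omega_0 .$$
This is a set of words of length $T+2$, with $(1-\varepsilon)n\le|\Omega|\le n$. Its words will name the hidden units. The last two digits only adjust the size of $\Omega$.

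**Definition A.1 (Routings and cells).** A *routing* is a map $z:\Omega\to[Q]^T$ such that, for every $i\in\{0,\dots,T\}$, the address map
$$a_i(y)=\big(z_1(y),\dots,z_i(y),y_{i+1},\dots,y_{T+2}\big)$$
is a bijection of $\Omega$.

A *cell* is a triple $\gamma=(i,\alpha,c)\in[T]\times\Omega\times[b]$ with $\alpha_i\le m$. We abbreviate $\varphi_\gamma=\varphi_{\alpha_i,c}$. The routing *writes* the value $\varphi_\gamma(y_i)$ into $\gamma$, where $y=a_i^{-1}(\alpha)$.

The set $\mathcal C$ of cells has size $Tb|\Omega|m/Q$. Hence, for all large $n$,
$$(1-\varepsilon)^4\,n\log n\le|\mathcal C|\le n\log n.\tag{2}$$

**Lemma A.2.** *Every $\lambda:\mathcal C\to\{\pm1\}$ is written by some routing.*

*Proof.* We choose $z_1,\dots,z_T$ in order. The map $a_0$ is the identity. Suppose that $a_{i-1}$ is a bijection.

Partition $\Omega$ into lines $\{\alpha^1,\dots,\alpha^Q\}$, where the words of a line agree outside position $i$ and $\alpha^t_i=t$. The $Q$ words $y$ that $a_{i-1}$ maps into a given line take each value $y_i\in[Q]$ exactly once.

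Apply Lemma A.1 to the patterns $\xi_t=(\lambda(i,\alpha^t,c))_{c\in[b]}$, $t\le m$. It assigns to each $t\le m$ a different one of these words, satisfying $\varphi_t(y_i)=\xi_t$. Set $z_i(y)=t$ for that word, and give the values $m+1,\dots,Q$ to the remaining words bijectively. Doing this on every line makes $a_i$ a bijection and writes the required values into all cells of level $i$. Later choices do not affect these cells. ∎

## Appendix B: Lower bounds for one hidden layer

We use $D$ columns. Each family of units has a separate routing for each column $j\in[D]$. The data points never depend on the routings. Whenever a unit $y$ is evaluated at a point with column $j$ and cell $\gamma=(i,\alpha,c)$, we write
$$\beta=a_i(y)$$
for its address under the routing of its own family in column $j$.

### B.1 Cancellation

Consider two families of units $(s,y)\in\{\pm1\}\times\Omega$, and points indexed by $(j,\gamma,s')\in[D]\times\mathcal C\times\{\pm1\}$.

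**Lemma B.1.** *For each cell $\gamma=(i,\alpha,c)$, let $F_\gamma:\Omega\to\mathbb R$ satisfy $F_\gamma(\alpha)=0$ and $|F_\gamma(\beta)|\ge4$ for $\beta\ne\alpha$. Suppose that, for every choice of routings, there are weights for which the preactivation of unit $(s,y)$ at point $(j,\gamma,s')$ is a positive multiple of*
$$s\big(F_\gamma(\beta)+\varphi_\gamma(y_i)+\eta\big)+ss'-1,\tag{3}$$
*where $|\eta|\le1/2$ and $\eta$ may depend on the unit and the point. Then, for every labeling of the points by $\pm1$, the routings can be chosen so that no preactivation vanishes and the number of positive ones is $|\Omega|$ at points labeled $+1$ and $|\Omega|-1$ at points labeled $-1$.*

*Proof.* Fix a point. Each address is held by exactly one unit of each family.

For $\beta\ne\alpha$, expression (3) has the sign of $sF_\gamma(\beta)$. Exactly one of the two units at this address is therefore positive. These addresses contribute $|\Omega|-1$ in total.

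At $\beta=\alpha$, the unit with $s=-s'$ is negative, because (3) is at most $3/2-2$. The sign of the unit with $s=s'$ is $s'$ times the value that its routing writes into $\gamma$. By Lemma A.2, these values can be prescribed freely, for each pair $(j,s')$ separately. ∎

In particular, the points are distinct.

### B.2 Majority votes on Boolean inputs

**Proposition B.2.** *There is $C=C(\varepsilon)$ such that, for all large $K$, there are $r\le C\log K$ and $R\subseteq\{0,1\}^r$ with*
$$(1-\varepsilon)^5K\log K\le|R|\le K\log K$$
*and the following property. For every $D\ge1$ and every labeling of $\{e_1,\dots,e_D\}\times R$, there are $K$ linear forms, none of which vanishes on this set, such that exactly $\lceil K/2\rceil$ are positive at each point labeled $+1$ and exactly $\lceil K/2\rceil-1$ at each point labeled $-1$.*

*Proof.* Use Appendix A with $n=\lfloor K/2\rfloor$, and put $M=4Q$. The table defines the point $(j,\gamma,s')$, where $\gamma=(i,\alpha,c)$, and the weights of unit $(s,y)$. Here $l\in[T+2]$, $t\in[Q]$, $\sigma\in\{\pm1\}$, and $z^{s,k}$ is the routing of family $s$ in column $k$.

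| Coordinate | Equals $1$ exactly when | Weight |
|---|---|---|
| column $k$ | $k=j$ | $s\sum_{q\le T}z^{s,k}_q(y)M^{1-2q}$ |
| $(1,l,t)$ | $l\le i$ and $t=\alpha_l$ | $-s\,t\,M^{1-2l}$ |
| $(2,l,t)$ | $l>i$ and $t=\alpha_l$ | $s\,\mathbf 1\{t\ne y_l\}$ |
| $(3,l,t)$ | $l=i$ and $\varphi_\gamma(t)=1$ | $2s\,M^{-2l}\,\mathbf 1\{t=y_l\}$ |
| $(4,l,\sigma)$ | $l=i$ and $\sigma=s'$ | $M^{-2l}(s\sigma-1-s)$ |

There are $r=(3Q+2)(T+2)$ coordinates besides the columns, and their values do not depend on $j$. Let $R$ be the set of vectors they form.

After multiplication by $M^{2i}$, the preactivation equals (3) with
$$F_\gamma(\beta)=M^{2i}\,\big|\{l>i:\beta_l\ne\alpha_l\}\big|+\sum_{l\le i}(\beta_l-\alpha_l)M^{2(i-l)+1},$$
$$\eta=\sum_{i<l\le T}z^{s,j}_l(y)M^{2(i-l)+1}\in[0,\tfrac12].$$
Clearly $F_\gamma(\alpha)=0$. If $\beta\ne\alpha$, the nonzero term with the highest power of $M$ outweighs all the others, because $|\beta_l-\alpha_l|<M/4$. Thus $F_\gamma(\beta)$ is a nonzero multiple of $M$, and Lemma B.1 applies.

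The sum of the column coordinates equals $1$ at every point. Add $\lceil K/2\rceil-|\Omega|$ copies of this form and $\lfloor K/2\rfloor-|\Omega|$ copies of its negative to obtain the stated counts. Finally, $|R|=2|\mathcal C|$, so (2) gives the size bounds. ∎

Taking $D=d-r$ and using (1) proves Theorem 2.3.

### B.3 Majority votes on real inputs

With real inputs, the number of auxiliary coordinates can be made independent of $K$. Consider one family with routings $z^1,\dots,z^D$. For a large number $M$, set
$$\zeta_j(y)=\sum_{l\le T}z_l^j(y)M^{-3l},\qquad v(y)=\sum_{l\le T+2}M^{3l}e_{y_l}\in\mathbb R^Q .$$
For a cell $\gamma=(i,\alpha,c)$, define $u\in\mathbb R^Q$ by $u_t=\varphi_\gamma(t)+t/M$, and let
$$U=M^{3i+1}\zeta_j(y)-\sum_{l\le i}\alpha_lM^{3(i-l)+1},$$
$$V=M^{-3i}\langle v(y),u\rangle-\sum_{l>i}u_{\alpha_l}M^{3(l-i)}.$$
Write $\theta_\gamma$ for the total of the two subtracted sums. Then $U+V=\langle w(y),x(j,\gamma)\rangle$ for the vectors
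$$w(y)=\big(\zeta_1(y),\dots,\zeta_D(y),v(y),1\big),\qquad x(j,\gamma)=\big(M^{3i+1}e_j,\;M^{-3i}u,\;-\theta_\gamma\big)$$
in $\mathbb R^{D+Q+1}$.

Collecting the negative powers of $M$ gives, as $M\to\infty$,
$$U=F'_\gamma(\beta)+o(1),\qquad V=F''_\gamma(\beta)+\varphi_\gamma(y_i)+o(1),\tag{4}$$
where
$$F'_\gamma(\beta)=\sum_{l\le i}(\beta_l-\alpha_l)M^{3(i-l)+1},$$
$$F''_\gamma(\beta)=\sum_{l>i}\Big[\big(\varphi_\gamma(\beta_l)-\varphi_\gamma(\alpha_l)\big)M^{3(l-i)}+(\beta_l-\alpha_l)M^{3(l-i)-1}\Big].$$
Both polynomials vanish at $\beta=\alpha$. All exponents in the two displays are positive and pairwise distinct. Hence, with $F_\gamma=F'_\gamma+F''_\gamma$,
$$|F_\gamma(\beta)|\to\infty\quad\text{as }M\to\infty,\text{ for every }\beta\ne\alpha.\tag{5}$$
There are finitely many cells and routings, so these limits are uniform. Thus $M$ can be fixed before the labeling is known.

Now take $n=\lfloor K/2\rfloor$, $D=d-Q-2$ and the points $(x(j,\gamma),s')\in\mathbb R^d$. Give unit $(s,y)$ the affine preactivation $s\langle w^s(y),x\rangle+ss'-1$, where $w^s$ is built from the routings of family $s$. By (4) and (5), Lemma B.1 applies for large $M$. Padding with constant units as before yields
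$$\operatorname{VC}(\mathcal T_{d,K})\ge\operatorname{VC}(\mathcal M_{d,K})\ge2D|\mathcal C|\ge(1-\varepsilon)^5(d-Q-2)\,K\log K .$$
Since $Q$ depends only on $\varepsilon$, this and (1) prove Theorem 2.2 for these two classes. ∎

### B.4 Unions

Use one family with $n=K$. Give unit $y$, at the point indexed by $(j,\gamma)$, the preactivation
$$1-U^2-(V-1)^2.\tag{6}$$
This is a linear combination of the $2D$ numbers $\zeta_k(y),\zeta_k(y)^2$ and the $\binom{Q+2}2$ monomials of degree at most two in $v(y)$. Its coefficients depend only on $(j,\gamma)$. Taking the coefficients as the data point realizes (6) in dimension $2D+\binom{Q+2}2$.

For large $M$, (4) and (5) make (6) negative whenever $\beta\ne\alpha$. At $\beta=\alpha$, it tends to $1$ if the written value is $+1$, and to $-3$ otherwise. By Lemma A.2, the $D|\mathcal C|$ points are shattered. Hence
$$\operatorname{VC}(\mathcal U_{d,K})\ge(1-\varepsilon)^4\Big\lfloor\tfrac12\Big(d-\tbinom{Q+2}2\Big)\Big\rfloor K\log K.\qquad∎$$

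### B.5 ReLU networks

An active ReLU at a wrong address still transmits the term $\varphi_\gamma(y_i)$, so the interference depends on the routings. We make many points share the same interference and then subtract it.

Let $S=\lceil\log^3K\rceil$, $n=\lfloor(1-\varepsilon)K/S\rfloor$ and $D=d-Q-4$. Use $S$ families, indexed by $s\in\mathbb Z_S$. Number the cells by $\tau_\gamma\in[|\mathcal C|]$. The points are
$$\big(x(j,\gamma),\ \cos(2\pi s'/S),\ \sin(2\pi s'/S),\ \tau_\gamma\big)\in\mathbb R^d,\qquad s'\in\mathbb Z_S .$$
Put $G(t)=\kappa(1-\cos(2\pi t/S))$, with $\kappa$ so large that $G(t)\ge2$ for all nonzero $t\in\mathbb Z_S$. Unit $(s,y)$ has preactivation
$$\langle w^s(y),x(j,\gamma)\rangle-G(s-s'),$$
which is affine in the point. Choose $M$ after $S$ and $\kappa$.

By (4) and (5), a unit at an address $\beta\ne\alpha$ is active exactly when $F_\gamma(\beta)>0$. At the address $\alpha$, only the unit of family $s'$ can be active. Let $\lambda$ be the value that this family writes into $\gamma$ in column $j$. As $M\to\infty$, the sum of all ReLU outputs is
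$$\mathbf 1\{\lambda=1\}+E_\gamma+I_{j,\gamma}+o(1).\tag{7}$$
Here
$$E_\gamma=\sum_{\beta:F_\gamma(\beta)>0}\Big(SF_\gamma(\beta)-\sum_{t\in\mathbb Z_S}G(t)\Big),$$
and $I_{j,\gamma}$ is the sum of $\varphi_\gamma(y_i)$ over all units $(s,y)$ with $F_\gamma(\beta)>0$. The number $E_\gamma$ depends only on $\gamma$. The number $I_{j,\gamma}$ is an integer in $[-K,K]$ that does not depend on $s'$.

To subtract these terms, we use the function $(t+1)_+-2t_++(t-1)_+$, where $t_+=\max(t,0)$. It costs three ReLUs, equals $1$ at $t=0$, and vanishes for $|t|\ge1$. For a cell $\gamma$ and a set $J\subseteq[D]$, apply it to
$$t=\tau-\tau_\gamma+|\mathcal C|\sum_{k\in[D]\setminus J}x_k,$$
where $\tau$ is the last coordinate. The active column coordinate is at least $1$. On our points, the result is therefore the indicator that the cell is $\gamma$ and the column lies in $J$.

For each cell, one such indicator removes $E_\gamma-K$, and one more for each binary digit removes $I_{j,\gamma}+K$. By (2), this takes at most
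$$3(\log K+3)\,|\mathcal C|=O(K/\log K)$$
further units. The total width is at most $K$ for large $K$.

Thresholding the remainder of (7) at $1/2$ recovers $\lambda$. By Lemma A.2, all $SD|\mathcal C|$ points are shattered. Since $\log n=(1-o(1))\log K$, we obtain
$$\operatorname{VC}(\mathcal R_{d,K})\ge\big((1-\varepsilon)^5-o(1)\big)\,dK\log K.\qquad∎$$

## Appendix C: Deep networks

We prove Theorem 2.4. By (1), it suffices to prove the lower bound for Boolean inputs.

**Groups of layers.** Partition the hidden layers into a set $\mathcal G$ of groups. In case (a), each layer is its own group. In case (b), each of the layers $1$, $L-1$ and $L$ is its own group, and the remaining layers are grouped by parity. In both cases, no group contains consecutive layers, and $\log(|\mathcal G|+1)=o(\log n_{\min})$.

All $N_g$ units of a group $g$ have the same fan-in $f_g$. Regard the output unit as one more group. The chain rule for the entropy $\Psi/W$ gives
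$$\Psi=\sum_{g\in\mathcal G}(f_g+1)N_g\log N_g+O\big(W\log(|\mathcal G|+1)\big).\tag{8}$$
The error term is $o(\Psi)$. This also yields the two explicit formulas in the theorem.

**Data and control.** Set $\Delta=0$ in case (a), and $\Delta=\lceil\sqrt{3n\ln N}\rceil$ in case (b). Let $B_0=\lceil C'\log N\rceil$, with $C'=C'(\varepsilon)$ sufficiently large. Reserve $B_0$ input coordinates, and $B_0+2\Delta+6$ units of each hidden layer, for control. By assumption, this is a uniformly vanishing fraction of each layer. The remaining $n'_t$ coordinates of layer $t$ form its *data part*.

For a group $g$, put $K_g=\sum_{t\in g}n'_t$, and let $D_g$ be the common value of $n'_{t-1}$ for $t\in g$. Let $R_g$ be the set from Proposition B.2 for $K_g$ units. An *item* is a triple $(g,j,\rho)$ with $j\in[D_g]$ and $\rho\in R_g$. By (8), the number of items is at least
$$(1-\varepsilon)^5\sum_gD_gK_g\log K_g=\big((1-\varepsilon)^5-o(1)\big)\Psi .$$
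We encode the items as Boolean inputs and show that they are shattered.

**Inputs.** The *record* of an item consists of binary codes $\bar g$ and $\bar j$, and of $\rho$ padded with zeros. For $g=\{1\}$, we set $\bar j=0$. The record has $O(\log N)$ bits.

The control part of layer $t$, for $0\le t\le L$, contains the record and the vector $\mathbf 1\{t+2\in g\}\,(1,\bar j)$. Layer $L$ also contains the bit $\mathbf 1\{L\in g\}$. In a hidden layer, each of these bits is constant or a conjunction of literals of the preceding record, so a threshold unit computes it. The data part of the input is $e_j$ if $g=\{1\}$, and zero otherwise.

**Distributing the linear forms.** Fix a labeling of the items. For each group $g$, Proposition B.2 supplies $K_g$ linear forms. We assign them bijectively to the data units of $g$. We require, for every item $(g,j,\rho)$ and every $t\in g$, that the number of forms in layer $t$ that are positive at $(e_j,\rho)$ lies in
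$$V_t=\big\{v\in\{0,\dots,n'_t\}:|v-n'_t/2|\le\Delta+1\big\}.$$
For a group with one layer, this holds automatically.

For the two parity groups, use a uniformly random assignment. Each count is then hypergeometric, with mean within $1$ of $n'_t/2$. Hoeffding's (1963) inequality for sampling without replacement bounds its probability of leaving $V_t$ by $2e^{-2\Delta^2/n}\le2N^{-6}$. A group has at most $N^4$ pairs of an item and a layer, so a suitable assignment exists.

**Data units.** Let $h$ be the form assigned to data unit $k$ of layer $t$. Its preactivation is
$$h(\text{data part of layer }t-1,\ \rho)+\Lambda\,\mathbf 1\{t+1\in g\}\big(1-2\operatorname{dist}(\bar j,\bar k)\big).$$
Here $\operatorname{dist}$ is the Hamming distance, and $\Lambda$ exceeds $|h|$ on all Boolean vectors. The second term is linear in the control part of layer $t-1$.

If $t+1\in g$, the second term dominates, and the data part of layer $t$ equals $e_j$. If $t\in g$, the second term vanishes and the preceding data part equals $e_j$, so the unit evaluates $h(e_j,\rho)$.

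Let $c_t$ be the number of active data units in layer $t$. We have shown that $c_t\in V_t$ for $t\in g$, and that
$$\sum_{t\in g}c_t=\lceil K_g/2\rceil-\mathbf 1\{\text{the label is }-1\}.\tag{9}$$
The parity of this sum determines the label.

**Collecting the parity.** For $1\le t<L$ and $v\in V_t$, layer $t+1$ contains the control unit $\mathbf 1\{t\in g,\ c_t\ge v\}$. Its preactivation is $c_t-v-N\operatorname{dist}(\bar g,\bar g_t)$, where $g_t$ is the group of layer $t$. There are at most $2\Delta+3$ such units. By telescoping over $V_t$,
$$\pi_t=\mathbf 1\{t\in g\}\,(c_t\bmod2)$$
is a linear combination of their outputs.

Let $A_t=(\pi_1+\dots+\pi_t)\bmod2$, and set $A_t=\pi_t=0$ for $t\le0$. For $1\le t\le L-2$, layer $t+2$ contains the two units
$$\mathbf 1\{A_{t-1}+\pi_t\ge1\},\qquad\mathbf 1\{A_{t-1}+\pi_t\ge2\}.$$
Their difference is $A_t$. By induction, their preactivations are affine in layer $t+1$. In particular, $A_{L-2}$ and $\pi_{L-1}$ are linear in layer $L$.

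**Output.** The output unit has preactivation
$$c_L-\lceil n'_L/2\rceil+N\big(2A_{L-2}+2\pi_{L-1}-1+\mathbf 1\{L\in g\}\big).$$
If $g=\{L\}$, the bracket vanishes, and (9) shows that the unit fires exactly for the label $+1$.

Otherwise, $A_{L-2}+\pi_{L-1}$ is the parity of the sum in (9), because layer $L-1$ is its own group. Since $|c_L-\lceil n'_L/2\rceil|<N$, the unit outputs this parity.

The network therefore computes the given labeling, up to negation on a set of groups that does not depend on the labeling. As the labeling was arbitrary, the items are shattered. ∎

## Appendix D: The remaining upper bounds

### D.1 ReLU networks

We use the partition argument of Bartlett et al. (1998). Put $W'=(d+1)K+1$, and suppose that $P\ge W'$ points are shattered. By Theorem 2.1, the hidden units have at most $(eP/(d+1))^{(d+1)K}$ joint activation patterns on these points.

For a fixed pattern, the outputs are linear in $a_0$ and the coefficients of the functions $a_kh_k$. They therefore induce at most $(eP/W')^{W'}$ labelings. Taking logarithms gives
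$$P/W'\le\log K+2\log(P/W')+O(1).$$
Hence $P\le(1+o(1))\,dK\log K$. ∎

### D.2 Unions

Suppose that $\mathcal U_{d,K}$ shatters a set $X$ of $P\ge dK$ points. By (1), $P=O(dK\log K)$. Shift the finitely many halfspaces involved so that no point lies on a boundary. We may then perturb $X$ into general position.

**Most labelings use only small halfspaces.** Let $\mathcal S$ be the family of subsets of $X$ cut out by halfspaces, and let $k=\lceil\log|\mathcal S|\rceil$. By Theorem 2.1, $k=O(d\log K)$. A uniformly random subset of $X$ contains a member of $\mathcal S$ with more than $k$ points with probability at most $|\mathcal S|2^{-k-1}\le1/2$.

Let $\mathcal S_k$ consist of the members with at most $k$ points. At least half of all subsets of $X$ must be unions of $K$ members of $\mathcal S_k$, so
$$2^{P-1}\le|\mathcal S_k|^K.\tag{10}$$

**Reduction to spanned hyperplanes.** Let $E$ be the number of oriented hyperplanes through $d$ points of $X$ that have at most $k$ points strictly on their positive side.

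For $Y\in\mathcal S_k$, consider the affine functions that are nonnegative on $Y$ and nonpositive on $X\setminus Y$. They form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes at exactly $d$ points of $X$ and defines one of the $E$ hyperplanes. The set $Y$ is determined by this hyperplane and a subset of its $d$ points. Thus $|\mathcal S_k|\le2^dE$.

**Counting these hyperplanes.** We follow Clarkson and Shor (1989), keeping track of the dependence on $d$. Retain each point of $X$ independently with probability $p=d/(k+d)$. For each of the $E$ hyperplanes, the probability that its $d$ points are retained and no point on its positive side is retained is at least
$$p^d(1-p)^k\ge(p/e)^d .$$
In that event, the hyperplane supports a facet of the convex hull of the sample.

Put $h=\lfloor d/2\rfloor$. By the upper bound theorem (McMullen, 1970), a $d$-polytope with at most $t$ vertices has at most $2\binom th$ facets. This bound also covers a sample of exactly $d$ points, which gives two oriented hyperplanes. For the sample size $t$, we have $\mathbb E\binom th=\binom Php^h$. Hence
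$$E\le2e^d\binom Php^{h-d}.$$
It follows that
$$\log|\mathcal S_k|\le h\log\frac{eP}h+d\log\Big(1+\frac kd\Big)+O(d)\le\frac d2\log K+O(d\log\log K).$$
Inserting this into (10) gives $P\le\tfrac12dK\log K+O(dK\log\log K)$, which completes the proof of Theorem 2.2. ∎
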